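# The Sharp Complexity of Steepest Descent for $K$-convex Variable Order Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case iteration complexity of the steepest descent-like method of Bello Cruz and Bouza Allende on $K$-convex problems. We assume a Lipschitz Jacobian, a bounded level set, and step parameters bounded above and away from zero. The ordering cones are uniformly solid, lie in a common pointed cone, and vary with a Lipschitz constant $L$ in a fixed bounded range. If the cone is a Lipschitz function of the decision $x$, the worst-case number of iterates that are not $\varepsilon$-stationary has order $\varepsilon^{-1}(1+L/\varepsilon)^{1/2}$ for two objectives and $\varepsilon^{-1}(1+L/\varepsilon)$ for three or more. If it is a Lipschitz function of the image $F(x)$, the order is $\varepsilon^{-1}(1+L/\varepsilon)^{1/2}$ for every number $m\ge2$ of objectives. The same orders hold for the optimality gap. The upper bounds are dimension-free. They are attained, up to constants, by problems in three variables that depend on $\varepsilon$ and $L$.

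**Keywords** gradient-like method · $K$-convexity · variable order · vector optimization · worst-case complexity

**Mathematics Subject Classification (2020)** 90C29 · 90C25 · 90C60

## 1 Introduction

In a variable order problem, the cone used to compare the values of a vector function $F$ changes from point to point. The cone is usually attached to the image $F(x)$; see [1]. Bello Cruz and Bouza Allende [2] attached it to the decision $x$. They introduced a notion of convexity for such orders, called $K$-convexity, and extended the steepest descent method of [3, 4] to this setting. Subgradient, inexact projected gradient and Newton-like methods followed; see [5–7].

The convergence results of [2, 6] are asymptotic, and convexity serves there to show that accumulation points exist and are solutions. For a fixed order, convexity also makes steepest descent faster. The nonconvex complexity $\varepsilon^{-2}$, which is sharp already for scalar problems [8], improves to $\varepsilon^{-1}$; see [9, 10]. Rates for general fixed cones are studied in [11], and oracle lower bounds for the Pareto order in [12]. We know of no corresponding bounds for $K$-convex problems with a variable order.

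We ask how much of this gain survives when the cone moves, and whether it matters where the cone is attached. The fixed order proof compares all iterates with one reference point and uses the transitivity of the order, so it does not carry over. Let the cones vary with Lipschitz constant $L$. Under the smoothness, boundedness and cone hypotheses of Section 2, we prove that the worst-case number of iterations of the method of [2] has the following order.

| The cone is | $m=2$ objectives | $m\ge3$ objectives |
|---|---|---|
| a Lipschitz function of $F(x)$ | $\varepsilon^{-1}+\sqrt L\,\varepsilon^{-3/2}$ | $\varepsilon^{-1}+\sqrt L\,\varepsilon^{-3/2}$ |
| a Lipschitz function of $x$ | $\varepsilon^{-1}+\sqrt L\,\varepsilon^{-3/2}$ | $\varepsilon^{-1}+L\,\varepsilon^{-2}$ |

Each entry is both an upper and a lower bound, and $L=0$ gives the fixed order rate. For fixed $L>0$, the best of the first $k$ iterates has worst-case error of order $k^{-2/3}$ in three of the four cases. In the remaining case the order is $k^{-1/2}$, as if convexity were absent. The lower bounds hold for componentwise convex functions, and for orders obtained by tilting one facet of the Pareto cone.

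The most delicate result is the upper bound for two objectives with a cone depending on $x$. Its proof uses a potential that combines the Pasch–Hausdorff envelope [13] with the quasi-Fejér estimate of [14]. The square root has the same origin as in the approximation of a planar convex curve by chords; see [15]. We also use a classical recursion for the convex gradient method, as in [16]. One of our examples has a winding curve of minimizers, an idea familiar from the ill-behaved central paths of [17, 18].

Sections 2 and 3 present the hypotheses and the algorithm. Section 4 proves the upper bounds that hold for any number of objectives, and Section 5 treats two objectives. The lower bounds are proved in Section 6.

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. We write $\operatorname{dist}$ for the Hausdorff distance and $r_+=\max\{r,0\}$.

Let $m\ge2$ and let $F:\mathbb R^n\to\mathbb R^m$ have Jacobian $\nabla F$. For each $x$, let $K(x)\subset\mathbb R^m$ be a closed, convex and pointed cone with nonempty interior. We consider the problem
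$$K-\min F(x).\tag{1}$$
A point $x$ is a weak solution if no $z$ satisfies $F(x)-F(z)\in\operatorname{int}K(x)$.

As in [2], we are given compact sets $G(x)$ of unit vectors whose convex hulls generate the dual cones $K^*(x)$. Thus $u\in K(x)$ if and only if $y^Tu\ge0$ for all $y\in G(x)$. The function
$$\operatorname{gap}(x):=\sup_{z\in\mathbb R^n}\ \min_{y\in G(x)}y^T\big(F(x)-F(z)\big)$$
is nonnegative and vanishes exactly at the weak solutions. For the Pareto cone with its usual generators, it is the merit function of [10].

**Definition 2.1** ([2, Definition 3.1]) *The function $F$ is $K$-convex if*
$$\lambda F(x)+(1-\lambda)F(z)-F(\lambda x+(1-\lambda)z)\in K(\lambda x+(1-\lambda)z)$$
*for all $x,z\in\mathbb R^n$ and $\lambda\in[0,1]$.*

The next fact is essentially contained in [2, Proposition 3.4].

**Proposition 2.1** *If $F$ is differentiable and $K$-convex, then $F(z)-F(x)-\nabla F(x)(z-x)\in K(x)$ for all $x,z$.*

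*Proof* For $t>0$, write $x=\frac t{1+t}z+\frac1{1+t}(x-t(z-x))$. By $K$-convexity,
$$F(z)-F(x)+\frac{F(x-t(z-x))-F(x)}t\in K(x).$$
Let $t\to0$. □

Fix a starting point $x^0$ and constants $M>0$, $\kappa\in(0,1]$, $R\ge1$ and $\bar L>0$. Our hypotheses are the following.

- **(H1)** $F$ is $K$-convex and $\nabla F$ is $M$-Lipschitz.
- **(H2)** All the cones $K(x)$ lie in a closed convex cone $\mathcal K$, and some unit vector $w$ satisfies $w^Tu\ge\kappa\|u\|$ for all $u\in\mathcal K$.
- **(H3)** The level set $\mathcal L:=\{x:F(x^0)-F(x)\in\mathcal K\}$ and its image $F(\mathcal L)$ have diameter at most $R$. For each $x\in\mathcal L$, the cone $K(x)$ contains a closed ball of radius $\kappa$ centered at a unit vector.

We measure the variation of the order in two ways. For some $L\in[0,\bar L]$ and all $x,x'$, we assume one of
$$\operatorname{dist}(G(x),G(x'))\le L\|x-x'\|,\tag{D}$$
$$\operatorname{dist}(G(x),G(x'))\le L\|F(x)-F(x')\|.\tag{I}$$
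Condition (D) is the one used in [2]. Under (I), the cone is a function of the image, as in [1, 5] and [6, Section 5].

**Remark 2.1** *Hypothesis (H2) holds for some $w$ and $\kappa$ exactly when the cones lie in a common closed, convex and pointed cone, as is assumed in [2, 6]. If $\mathcal L$ is compact and $G$ is continuous, the ball condition in (H3) holds for small $\kappa$. Indeed, $\max_{\|u\|=1}\min_{y\in G(x)}y^Tu$ is then a continuous positive function of $x$.*

## 3 The Steepest Descent-like Method

Fix $\sigma\in(0,1)$ and $0<\underline\beta\le\bar\beta$. The method of [2], with bounded parameters as in [2, Theorem 5.1] and [6], is the following.

**Algorithm A**

**Initialization:** Start from $x^0$.

**Iterative step:** Choose $\beta_k\in[\underline\beta,\bar\beta]$, and let $v^k$ minimize
$$\tfrac12\|v\|^2+\beta_k\max_{y\in G(x^k)}y^T\nabla F(x^k)v.$$
Stop if $v^k=0$. Otherwise, let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
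$$F(x^k)+\sigma\gamma\nabla F(x^k)v^k-F(x^k+\gamma v^k)\in K(x^k),$$
and set $x^{k+1}=x^k+\gamma_kv^k$.

Let $p^k=\nabla F(x^k)^Ty_k$, with $y_k\in\operatorname{conv}G(x^k)$, be the element of least norm in $\nabla F(x^k)^T\operatorname{conv}G(x^k)$. Among the elements of this set, it is characterized by
$$y^T\nabla F(x^k)p^k\ge\|p^k\|^2\quad\text{for all }y\in G(x^k).\tag{2}$$
The function minimized in the iterative step is at least $\frac12\|v\|^2+\beta_k\langle p^k,v\rangle$, and by (2) equality holds at $v=-\beta_kp^k$. Hence $v^k=-\beta_kp^k$, and
$$x^{k+1}=x^k-t_kp^k,\qquad t_k:=\gamma_k\beta_k.$$
The point $x^k$ is stationary in the sense of [2] exactly when $p^k=0$. We put
$$F^k:=F(x^k),\qquad f_k:=w^TF^k,\qquad d_k:=f_k-f_{k+1},\qquad \underline t:=\min\{\underline\beta,(1-\sigma)/M\}.$$

**Proposition 3.1** *Under (H1)–(H3), the following statements hold:*

*(i) $\underline t\le t_k\le\bar\beta$.*

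*(ii) $y^T(F^k-F^{k+1})\ge\sigma t_k\|p^k\|^2$ for all $y\in\operatorname{conv}G(x^k)$. In particular, $F^k-F^{k+1}\in K(x^k)$.*

*(iii) $x^k\in\mathcal L$ and $d_k\ge\kappa\sigma\underline t\|p^k\|^2$. For $j\le k$, we have $F^j-F^k\in\mathcal K$ and $\kappa\|F^j-F^k\|\le f_j-f_k\le R$.*

*(iv) $y_k^T(F^k-F(z))\le\langle p^k,x^k-z\rangle$ for all $z\in\mathbb R^n$.*

*(v) $\operatorname{gap}(x^k)\le R\|p^k\|$.*

*Proof* (i) For $y\in G(x^k)$ and $t>0$, (H1) and (2) give
$$y^T\big[F^k-\sigma t\nabla F(x^k)p^k-F(x^k-tp^k)\big]\ge t\big(1-\sigma-\tfrac12Mt\big)\|p^k\|^2.$$
So the line search accepts every $t=\gamma\beta_k\le2(1-\sigma)/M$.

(ii) Multiply the line search inclusion by $y$ and use (2).

(iii) Taking $y=y_k$ in (ii) gives $\|F^k-F^{k+1}\|\ge\sigma\underline t\|p^k\|^2$. The rest follows from (ii), (H2) and (H3).

(iv) Multiply the inclusion of Proposition 2.1 by $y_k$.

(v) If $z$ gives a positive value in the definition of $\operatorname{gap}(x^k)$, then $F^k-F(z)\in\mathcal K$. Hence $z\in\mathcal L$, and (iv) applies. □

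Given $\varepsilon\in(0,1]$, we call an index $k$ *bad* if $\|p^k\|\ge\varepsilon$. Let $N(\varepsilon)$ be the number of bad indices in the whole run. This number bounds the waiting time for the first iterate with $\|p^k\|<\varepsilon$. By (v), at most $N(\varepsilon/R)$ iterates have $\operatorname{gap}(x^k)\ge\varepsilon$.

In Sections 4 and 5, the letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $M,\kappa,R,\bar L,\sigma,\underline\beta,\bar\beta$, and not on $n$, $m$, $L$ or $\varepsilon$.

## 4 Complexity of the Method

The fixed order rate persists as long as the variation of the cones, multiplied by the decrease of $w^TF$, stays below $\varepsilon$.

**Lemma 4.1** *Assume (H1)–(H3). Let $x^a,\dots,x^b$ be consecutive iterates, and suppose that for some $\delta\ge0$:*

*(i) $\operatorname{dist}(G(x^j),G(x^k))\le\delta$ for all $j,k\in\{a,\dots,b\}$.*

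*(ii) $\delta(f_a-f_b)\le\varepsilon$.*

*Then $\{a,\dots,b\}$ contains at most $C/\varepsilon$ bad indices.*

*Proof* Let $a\le k\le j<b$. The vector $y_k$ lies within $\delta$ of $\operatorname{conv}G(x^j)$. By Proposition 3.1(ii) and (iii),
$$\sigma\underline t\|p^j\|^2\le y_k^T(F^j-F^{j+1})+\delta d_j/\kappa.$$
Put $S_k:=\sum_{j=k}^{b-1}\|p^j\|^2$. Summing over $j$ and using Proposition 3.1(iv), we get
$$\sigma\underline tS_k\le R\|p^k\|+\varepsilon/\kappa.$$
So $S_k\le B\|p^k\|$ for bad $k$, where $B:=(R+1/\kappa)/(\sigma\underline t)$.

Let $k_1<\dots<k_J$ be the bad indices in $\{a,\dots,b-1\}$. From $\|p^{k_i}\|^2\le S_{k_i}\le B\|p^{k_i}\|$ we obtain
$$S_{k_1}\le B^2,\qquad S_{k_{i+1}}\le S_{k_i}-S_{k_i}^2/B^2.$$
Hence $1/S_{k_{i+1}}\ge1/S_{k_i}+1/B^2$, and $S_{k_i}\le B^2/i$. We also have $S_{k_i}\ge(J-i+1)\varepsilon^2$. Taking $i=\lceil J/2\rceil$ gives $J\le2B/\varepsilon$. The index $b$ adds at most one to the count. □

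**Theorem 4.1** *Assume (H1)–(H3), and let $\varepsilon\in(0,1]$.*

*(i) Under (I), $N(\varepsilon)\le C\varepsilon^{-1}(1+L/\varepsilon)^{1/2}$.*

*(ii) Under (D), the number of bad indices in $\{a,\dots,b\}$ is at most $C\varepsilon^{-1}\big(1+L(f_a-f_b)/\varepsilon\big)$. In particular, $N(\varepsilon)\le C\varepsilon^{-1}(1+L/\varepsilon)$.*

*Proof* (i) Take any finite initial part of the run, and group its indices by the integer part of $\sqrt{L/(\kappa\varepsilon)}\,(f_0-f_k)$. There are at most $1+R\sqrt{L/(\kappa\varepsilon)}$ groups, each consisting of consecutive indices. If $f_k$ decreases by $\Delta$ within a group, then $L\Delta^2/\kappa\le\varepsilon$. By (I) and Proposition 3.1(iii), Lemma 4.1 applies to that group with $\delta=L\Delta/\kappa$.

(ii) Group the indices by the integer part of $LR(f_a-f_k)/\varepsilon$, and apply Lemma 4.1 to each group with $\delta=LR$. □

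## 5 The Case of Two Objectives

In this section $m=2$, and (H1)–(H3) and (D) hold. The cones need not have bounded variation along the run, so the proof of Theorem 4.1(i) is not available. Instead, we view the method as gradient descent on a convex function that drifts with the monotone scalar parameter $f_k$.

An orthogonal change of coordinates in the image space preserves the hypotheses and the iterates. We may therefore assume that $w=(1,0)$, and we write
$$F^k=(f_k,g_k),\qquad y_k=(a_k,b_k).$$
By (H2), every nonzero element of $\mathcal K$ is a positive multiple of a vector $(1,\theta)$ of norm at most $1/\kappa$. Rescaling the ball in (H3), we find for each $k$ a vector $\hat u_k=(1,\hat\theta_k)\in K(x^k)$ such that
$$y^T\hat u_k\ge\kappa\quad\text{for all }y\in\operatorname{conv}G(x^k).\tag{3}$$

Until Theorem 5.1, we assume that $L\ge\varepsilon$ and fix a finite part $x^0,\dots,x^N$ of the run. Put
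$$\tau:=\sqrt{\varepsilon/L}\le1,\qquad r_k:=f_k-f_N,\qquad \mathcal J:=\{k<N:r_{k+1}\ge\tau\}.$$
The set $\mathcal J$ is an initial segment of the indices.

Choose $c_0>0$ so small that, with $c_1:=\sqrt{c_0/(\kappa\sigma\underline t)}$,
$$c_0R\le\tfrac12,\qquad c_1R\le\kappa/4,\qquad \bar L\bar\beta c_1R\le\kappa^2/4.$$
Call $k\in\mathcal J$ *slow* if $d_k\le c_0r_k^2$. For slow $k$, Proposition 3.1(iii) gives $\|p^k\|\le c_1r_k$, and we also have $r_{k+1}\ge r_k/2$.

**Lemma 5.1** *The following statements hold:*

*(i) At most $1/(c_0\tau)$ indices in $\mathcal J$ are not slow.*

*(ii) If $k$ is slow, then $\kappa^2/4\le|b_k|\le1$.*

*(iii) If $k$ and $k+1$ are slow, then $b_k$ and $b_{k+1}$ have the same sign.*

*Proof* (i) If $k\in\mathcal J$ is not slow, then $1/r_{k+1}-1/r_k=d_k/(r_kr_{k+1})>c_0$. The numbers $1/r_k$ increase, and $1/r_{k+1}\le1/\tau$ for $k\in\mathcal J$.

(ii) Write $U:=(F^{k+1}-F^N)/r_{k+1}=(1,\vartheta)\in\mathcal K$. By Proposition 3.1(ii) and (iv),
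$$y_k^TU\le\frac{y_k^T(F^k-F^N)}{r_{k+1}}\le\frac{R\|p^k\|}{r_{k+1}}\le2c_1R\le\frac\kappa2.$$
Subtracting this from (3) gives $b_k(\hat\theta_k-\vartheta)\ge\kappa/2$. Since $|\hat\theta_k-\vartheta|\le2/\kappa$, the lower bound follows. The upper bound holds because $\|y_k\|\le1$.

(iii) Proposition 3.1(iv) gives $y_{k+1}^TU\le c_1R\le\kappa/4$. By (D) and (3),
$$y_{k+1}^T\hat u_k\ge\kappa-L\bar\beta\|p^k\|/\kappa\ge3\kappa/4.$$
Hence $b_{k+1}(\hat\theta_k-\vartheta)>0$ as well. □

Let $\mathcal J_+$ be the set of slow indices with $b_k>0$. By Lemma 5.1, it is a union of at most $1+1/(c_0\tau)$ disjoint intervals of integers. To count its bad indices, define
$$\theta_j:=\min\{\theta:(1,\theta)\in K(x^j)\},\qquad \bar\theta:=\max_{0\le j\le N}\theta_j,$$
and consider the polyhedron
$$\mathcal C:=\operatorname{conv}\{(x^j,f_j,g_j):0\le j\le N\}+\mathbb R_+\,(0,1,\bar\theta)\ \subset\ \mathbb R^n\times\mathbb R\times\mathbb R.$$
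For $s\ge f_N$, put
$$\varphi(s):=\min\{g:(z,s,g)\in\mathcal C\text{ for some }z\},\qquad \mathcal S(s):=\{(z,e):(z,s,\varphi(s)+e)\in\mathcal C\}.$$
The function $\varphi$ is convex and the sets $\mathcal S(s)$ are compact. Every $(z,e)\in\mathcal S(s)$ has $e\ge0$, and some element has $e=0$. All the points $z$ that occur lie in the convex hull of the iterates, whose diameter is at most $R$. Moreover, $(x^k,E_k)\in\mathcal S(f_k)$, where
$$E_k:=g_k-\varphi(f_k).$$

For $k\in\mathcal J$, set
$$s_k:=f_{k+1}-\tau,\qquad \alpha_k:=\frac{d_k}{d_k+\tau},\qquad \chi_k:=(1-\alpha_k)\varphi(f_k)+\alpha_k\varphi(s_k)-\varphi(f_{k+1}).$$
Then $s_k\ge f_N$ and $f_{k+1}=(1-\alpha_k)f_k+\alpha_ks_k$, so $\chi_k\ge0$. Fix $\hat z^k$ with $(\hat z^k,0)\in\mathcal S(s_k)$.

**Lemma 5.2** *The following statements hold:*

*(i) $\sum_{k\in\mathcal J}\alpha_k\le R/\tau$ and $\sum_{k\in\mathcal J}\chi_k\le CL\tau$.*

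*(ii) If $k\in\mathcal J_+$ and $(z,e)\in\mathcal S(f_k)$, then $b_k(E_k-e)\le\langle p^k,x^k-z\rangle$.*

*(iii) If $k\in\mathcal J_+$, then*
$$E_{k+1}\le(1-\alpha_k)E_k+\chi_k+\big(\alpha_kR-\sigma t_k\|p^k\|\big)\|p^k\|/b_k.$$

*Proof* (i) The first bound follows from $\alpha_k\le d_k/\tau$.

For the second, we first bound the slopes of $\varphi$. Let $0\le i,j\le N$. By (D), every $y\in G(x^i)$ satisfies $y^T(1,\theta_j)\ge-LR/\kappa$. So (3) gives
$$(1,\theta_j)+(LR/\kappa^2)\,\hat u_i\in K(x^i).$$
Dividing this vector by its first coordinate, we obtain $\theta_i\le\theta_j+\Omega$, where $\Omega:=2LR/\kappa^3$.

Since $F^j-F^{j+1}\in K(x^j)$, it follows that $g_j-g_{j+1}\ge(\bar\theta-\Omega)d_j$. Consequently $\varphi(f_N)=g_N$ and
$$\varphi(s)\ge g_N+(\bar\theta-\Omega)(s-f_N).$$
By convexity, all difference quotients of $\varphi$ are at least $\bar\theta-\Omega$. They are at most $\bar\theta$, because $(0,1,\bar\theta)$ is a recession direction of $\mathcal C$.

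For $r_k\ge\tau$, put $D_k:=(\varphi(f_k)-\varphi(f_k-\tau))/\tau$. Since $s_k\le f_k-\tau$, convexity gives
$$\chi_k=\tau\left[\frac{\varphi(f_k)-\varphi(s_k)}{f_k-s_k}-D_{k+1}\right]\le\tau(D_k-D_{k+1}).$$
The sum over $\mathcal J$ telescopes and is at most $\tau\Omega$.

(ii) We claim that, for $k\in\mathcal J_+$,
$$a_k(f_k-s)+b_k(g_k-g)\le\langle p^k,x^k-z\rangle\quad\text{for all }(z,s,g)\in\mathcal C.\tag{4}$$
This affine inequality holds at the points $(x^j,f_j,g_j)$ by Proposition 3.1(iv). It is preserved along the ray, because $b_k>0$ implies
$$a_k+b_k\bar\theta\ge a_k+b_k\theta_k\ge0.$$
This proves (4). Taking $s=f_k$ gives (ii).

(iii) Apply (4) at $(\hat z^k,s_k,\varphi(s_k))$ and multiply by $\alpha_k$. This gives
$$a_kd_k+\alpha_kb_k\big(g_k-\varphi(s_k)\big)\le\alpha_kR\|p^k\|.$$
By Proposition 3.1(ii), $a_kd_k+b_k(g_k-g_{k+1})\ge\sigma t_k\|p^k\|^2$. Subtracting, we get
$$b_k\big[g_{k+1}-(1-\alpha_k)g_k-\alpha_k\varphi(s_k)\big]\le\alpha_kR\|p^k\|-\sigma t_k\|p^k\|^2.$$
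The bracket equals $E_{k+1}-(1-\alpha_k)E_k-\chi_k$. □

With $A:=4\bar\beta/\sigma$, define the potential
$$W_k:=\min_{(z,e)\in\mathcal S(f_k)}\Big\{e+\varepsilon\sqrt{\|x^k-z\|^2+A(E_k-e)_+}\Big\}.$$
The choice $(z,e)=(x^k,E_k)$ shows that $0\le W_k\le E_k$.

**Lemma 5.3** *If $k\in\mathcal J_+$, then $W_k\le C\varepsilon$ and*
$$W_{k+1}\le W_k+\chi_k+C\varepsilon\alpha_k-c\min\{\varepsilon,\|p^k\|\}^2.\tag{5}$$

*Proof* We drop the index $k$ from $\alpha_k,\chi_k,t_k,b_k,p^k$. Take an element of $\mathcal S(f_k)$ with $e=0$. Lemmas 5.1(ii) and 5.2(ii) give $E_k\le R\|p\|/b\le C$. The same element shows that $W_k\le\varepsilon\sqrt{R^2+AE_k}\le C\varepsilon$.

Now let $(z,e)$ attain $W_k$, and put
$$h:=E_k-e,\qquad \rho:=\sqrt{\|x^k-z\|^2+Ah_+}.$$
Since $e+\varepsilon\rho=W_k\le E_k$, we have $h\ge\varepsilon\rho\ge0$.

By the convexity of $\mathcal C$, the pair
$$z':=(1-\alpha)z+\alpha\hat z^k,\qquad e':=(1-\alpha)e+\chi$$
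belongs to $\mathcal S(f_{k+1})$. It satisfies $\|z'-z\|\le\alpha R$ and $e'\le e+\chi$. Therefore
$$W_{k+1}\le e+\chi+\varepsilon\alpha R+\varepsilon\rho',\qquad \rho':=\sqrt{\|x^{k+1}-z\|^2+A(E_{k+1}-e')_+}.\tag{6}$$
By Lemma 5.2(iii),
$$E_{k+1}-e'\le h+Q,\qquad Q:=\big(\alpha R-\sigma t\|p\|\big)\|p\|/b.\tag{7}$$
Put $q:=\sigma t\|p\|^2/4>0$. We consider three cases.

*Case 1: $\sigma t\|p\|\le2\alpha R$.* Then $\|p\|\le C\alpha$ and $Q\le C\alpha^2$. By (7) and the triangle inequality,
$$\rho'\le\rho+t\|p\|+\sqrt{AQ_+}\le\rho+C\alpha.$$
Also, $\min\{\varepsilon,\|p\|\}^2\le\varepsilon\|p\|\le C\varepsilon\alpha$. So (5) follows from (6), after enlarging $C$.

In the other two cases $\sigma t\|p\|>2\alpha R$. Since $b\le1$, this implies $Q\le-2q$.

*Case 2: $\sigma t\|p\|>2\alpha R$ and $h\ge q$.* Then $\rho>0$ and $(E_{k+1}-e')_+\le h-q$. Lemma 5.2(ii) and the inequality $Aq\ge t^2\|p\|^2$ give
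$$\rho'^2\le\|x^k-z\|^2-2tbh+t^2\|p\|^2+A(h-q)\le\rho^2-2tb\varepsilon\rho.$$
Hence $\rho'\le\rho-tb\varepsilon$. Since $tb\ge\underline t\kappa^2/4$, (5) follows from (6).

*Case 3: $\sigma t\|p\|>2\alpha R$ and $h<q$.* By (7),
$$W_{k+1}\le E_{k+1}\le e'+h-2q\le e+\chi-q\le W_k+\chi-\sigma\underline t\|p\|^2/4.$$
This gives (5) again. □

**Theorem 5.1** *Suppose that $m=2$ and that (H1)–(H3) and (D) hold. Then, for all $\varepsilon\in(0,1]$,*
$$N(\varepsilon)\le C\varepsilon^{-1}(1+L/\varepsilon)^{1/2}.$$

*Proof* If $L<\varepsilon$, this follows from Theorem 4.1(ii). Otherwise, it suffices to show that at most $C/(\varepsilon\tau)$ indices $k<N$ are bad, for every $N$. Note that $L\tau=\varepsilon/\tau$.

Sum (5) over each of the intervals that make up $\mathcal J_+$. On each interval the potential starts at a value at most $C\varepsilon$ and ends at a nonnegative value. By Lemma 5.2(i),
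$$c\,\varepsilon^2\,\#\{k\in\mathcal J_+:k\text{ is bad}\}\le C\varepsilon\Big(1+\frac1{c_0\tau}\Big)+CL\tau+C\varepsilon\frac R\tau\le\frac{C\varepsilon}\tau.$$
Reflecting the second image coordinate gives the same bound for the slow indices with $b_k<0$. By Lemma 5.1(i), at most $C/\tau$ other indices lie in $\mathcal J$.

Finally, all indices $k<N$ outside $\mathcal J$, except possibly the first one, have $r_k<\tau$. By Theorem 4.1(ii), at most $C\varepsilon^{-1}(1+L\tau/\varepsilon)\le C/(\varepsilon\tau)$ of them are bad. □

## 6 Sharpness of the Bounds

All our examples have $n=3$ and are built from the following data:

- vectors $\nu_1,\dots,\nu_{m-1}\in\mathbb R^3$ of norm at most $2$;
- a convex function $\psi$ with $1$-Lipschitz gradient and $0\le\psi(x)\le1+\|x\|^2$;
- a map $\lambda:\mathbb R^3\to\mathbb R^{m-1}$ with $\sum_i|\lambda_i(x)|\le\frac12$;
- a starting point with $\|x^0\|\le1$.

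Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$, and put $y(x):=(\lambda(x),1)$. Define
$$F(x):=\big(\langle\nu_1,x\rangle,\dots,\langle\nu_{m-1},x\rangle,\ \psi(x)+(\|x\|-12)_+^2\big),$$
$$K(x):=\{u:u_1,\dots,u_{m-1}\ge0,\ y(x)^Tu\ge0\},\qquad G(x):=\Big\{\mathbf e_1,\dots,\mathbf e_{m-1},\frac{y(x)}{\|y(x)\|}\Big\}.$$
Note that $1\le\|y(x)\|\le3/2$.

**Lemma 6.1** *For such a problem, the following statements hold:*

*(i) (H1)–(H3) hold with $M=3$, $\kappa=1/(3\sqrt m)$ and a constant $R=R(m)$.*

*(ii) $\operatorname{dist}(G(x),G(x'))\le\|\lambda(x)-\lambda(x')\|$.*

*(iii) Suppose that $P:=\nabla F(x^k)^Ty(x^k)$ satisfies $\langle\nu_i,P\rangle\ge\|P\|^2>0$ for all $i<m$. Then $x^{k+1}=x^k-tP$ for some $t\in(0,\bar\beta]$.*

*Proof* (i) The first $m-1$ components of $F$ are linear. The last one is convex with $3$-Lipschitz gradient, and $\mathbf e_m\in K(x)$ for every $x$. This gives (H1).

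For $u\in K(x)$, put $\Sigma:=\sum_{i<m}u_i\ge0$ and $Y:=y(x)^Tu\ge0$. Then
$$\sum_{i\le m}u_i\ge\tfrac12\Sigma+Y,\qquad \|u\|\le\tfrac32\Sigma+Y.$$
So (H2) holds with $w=(1,\dots,1)/\sqrt m$ and $\mathcal K=\{u:w^Tu\ge\kappa\|u\|\}$.

Every $y\in G(x)$ satisfies $y^Tw\ge\kappa$, so $K(x)$ contains the ball of radius $\kappa$ centered at $w$. On $\mathcal L$, the inequality $w^TF(x)\le w^TF(x^0)$ gives
$$(\|x\|-12)_+^2\le2(m-1)(\|x\|+1)+2.$$
This bounds $\mathcal L$, and hence $F(\mathcal L)$, in terms of $m$.

(ii) Outside the unit ball, normalization is the projection onto that ball, which is nonexpansive.

(iii) The vector $P/\|y(x^k)\|$ satisfies (2), so it equals $p^k$. □

From now on,
$$0<\mu\le\ell\le\ell_0:=\min\{1/26,\ 1/(3\bar\beta)\}.$$
We write $x=(s,\xi)\in\mathbb R\times\mathbb R^2$, and $[r]_a$ denotes the projection of $r$ onto $[-a,a]$. Unless specified otherwise, $\nu_i=(1,0,0)$ and $\lambda_i=0$.

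In the first example, the iterates follow a helix.

**Proposition 6.1** *For every $m\ge2$, there is a problem of the above form that satisfies both (D) and (I) with constant $\ell$, and for which*
$$\operatorname{gap}(x^k)\ge\mu/400\quad\text{for all }k\le\sqrt\ell\,\mu^{-3/2}/\bar\beta.$$

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega:=\sqrt{\ell/\mu}\ge1$, so that $\mu\le\mu\omega\le\mu\omega^2=\ell$. Let
$$H(\zeta):=\max_{|a|\le1}\{\langle a,\zeta\rangle-\tfrac12|a|^2\}$$
be the Huber function. Its gradient is the projection onto the unit disk, and $H(\zeta)=\frac12|\zeta|^2$ on that disk. Define
$$\psi(s,\xi):=\frac\ell2s^2+\mu H(\xi-\mathrm e^{\mathrm i\omega s}),\qquad \lambda_1(x):=\frac{\mu\omega}3-\ell\,[s]_3,\qquad x^0:=(0,\mathrm e^{\mathrm i/6}).$$

For $|a|\le1$, the function $\frac\ell2s^2-\mu\langle a,\mathrm e^{\mathrm i\omega s}\rangle$ is convex, because $\mu\omega^2=\ell$. So $\psi$ is a maximum of convex functions. The maps $\nabla_\xi\psi$ and $\partial_s\psi$ have Lipschitz constants at most $2\ell$ and $4\ell$, respectively. Also, $0\le\psi\le\ell(1+\|x\|^2)$ and $|\lambda_1|\le4\ell$. Hence the data are admissible. Since $s$ is the first component of $F$, Lemma 6.1(ii) gives both (D) and (I).

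Write
$$\zeta:=\mathrm e^{-\mathrm i\omega s}\xi=\rho\,\mathrm e^{\mathrm i\phi},\qquad q:=\tfrac13-\rho\sin\phi.$$
We show by induction that the iterates with $k\le\omega/(\bar\beta\mu)$ satisfy
$$-3\le s\le0,\qquad \tfrac12\le\rho\le1,\qquad \tfrac19\le\phi\le1,\qquad q\ge\frac1{3(1+\omega^2)}.\tag{8}$$
These inequalities hold at $x^0$.

Suppose that (8) holds at $x=x^k$. Then $\|x\|<4$. Since $\cos\phi>\frac12$ and $\sin\phi>\frac1{10}$, we have $\frac1{10}\le|\zeta-1|\le1$. Therefore
$$P=\big(\mu\omega q,\ \mu(\xi-\mathrm e^{\mathrm i\omega s})\big).$$
Moreover, $\mu\omega q\le\ell/3\le\frac12$ and $\mu\omega q\ge\mu/(6\omega)\ge2\mu^2$. Consequently,
$$\|P\|^2\le(\mu\omega q)^2+\mu^2\le\mu\omega q=\langle\nu_i,P\rangle,$$
and Lemma 6.1(iii) applies.

Put $h:=t\mu$ and $\bar h:=h\omega^2=t\ell$, so that $0<h\le\bar h\le\frac13$. Marking the next iterate by $+$, we have
$$\omega s^+=\omega s-\bar hq,\qquad \zeta^+=\mathrm e^{\mathrm i\bar hq}\zeta',\qquad \zeta':=(1-h)\zeta+h.$$
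The number $\mathrm e^{-\mathrm i\phi}\zeta'=(1-h)\rho+h\mathrm e^{-\mathrm i\phi}$ has modulus at most $1$, real part at least $\frac12$, and imaginary part $-h\sin\phi$. Thus $\frac12\le\rho^+\le1$ and
$$\phi^+=\phi-\eta+\bar hq\quad\text{with }0\le\eta\le2h\phi.$$
As $\phi/3\le\rho\sin\phi\le\phi$, it follows that
$$\tfrac19\le(1-3\bar h)\phi+\tfrac13\bar h\le\phi^+\le\phi+\tfrac13\bar h(1-\phi)\le1.$$

Next, $\operatorname{Im}\zeta^+\le(1-h)\operatorname{Im}\zeta+\bar hq$. Since $h(1+\omega^2)\le\frac23$, this gives
$$q^+\ge\frac h3+\big(1-h(1+\omega^2)\big)q\ge\frac1{3(1+\omega^2)}.$$

Finally, $s$ decreases, while $\omega s+\phi$ decreases by $\eta\le2\bar\beta\mu$ at each step. Hence
$$-\omega s^+\le1+2(k+1)\bar\beta\mu\le3\omega$$
as long as $k+1\le\omega/(\bar\beta\mu)$. This completes the induction.

At a point satisfying (8), take $z:=(s-\mu,\mathrm e^{\mathrm i\omega(s-\mu)})$, which has norm less than $4$. The first $m-1$ components of $F(x)-F(z)$ equal $\mu$, and
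$$y(x)^T\big(F(x)-F(z)\big)=\mu^2\Big(\frac\omega3-\frac\ell2\Big)+\frac\mu2|\zeta-1|^2\ge\frac\mu{200}.$$
Dividing by $\|y(x)\|$ gives the result. □

With a third objective, the cone can steer the iterates around a closed curve in the $\xi$-plane while $w^TF$ hardly decreases.

**Proposition 6.2** *For every $m\ge3$, there is a problem of the above form that satisfies (D) with constant $3\ell$, and for which*
$$\operatorname{gap}(x^k)\ge\mu/32\quad\text{for all }k\le\ell\mu^{-2}/\bar\beta.$$

*Proof* Put $a:=\mu/\ell\le1$ and $x^0:=(0,1,0)$. Define
$$\nu_1:=(1,a,0),\qquad \nu_2:=(1,-a,0),\qquad \psi(x):=\frac\mu2(\xi_1+\xi_2)^2,$$
$$\lambda_1(x):=3\mu a-\frac\ell2[2\xi_1+3\xi_2]_5,\qquad \lambda_2(x):=3\mu a+\frac\ell2[2\xi_1+3\xi_2]_5.$$
Then $|\lambda_1|+|\lambda_2|\le11\ell\le\frac12$, and $\lambda$ is $3\ell$-Lipschitz.

Let $\zeta:=(\xi_1+\xi_2)+\mathrm i\xi_2$, so that $|\zeta|/2\le\|\xi\|\le2|\zeta|$. Suppose that $x^k$ satisfies
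$$-6\le s\le0,\qquad 1\le|\zeta|\le2.\tag{9}$$
Then $\|x^k\|<8$ and $|2\xi_1+3\xi_2|\le\sqrt5\,|\zeta|<5$. Hence
$$P=(6\mu a,\ \mu J\xi),\qquad J\xi:=(-\xi_1-2\xi_2,\ \xi_1+\xi_2).$$
In the coordinate $\zeta$, the map $J$ is multiplication by $\mathrm i$. So $\frac12\le\|J\xi\|\le4$, and
$$\langle\nu_i,P\rangle\ge6\mu a-4\mu a=2\mu^2/\ell\ge52\mu^2\ge\|P\|^2\ge\mu^2/4.$$
By Lemma 6.1(iii), the next iterate is given by
$$s^+=s-6t\mu a,\qquad \zeta^+=(1-\mathrm it\mu)\zeta.$$

Initially $s=0$ and $\zeta=1$. After $k\le\ell\mu^{-2}/\bar\beta$ such steps,
$$0\ge s\ge-6k\bar\beta\mu a\ge-6,\qquad 1\le|\zeta|^2\le\exp(k\bar\beta^2\mu^2)\le\exp(1/3).$$
By induction, (9) holds for all these $k$.

At a point $x$ satisfying (9), take $z:=x-P/(2\mu)$, which has norm less than $12$. The first $m-1$ components of $F(x)-F(z)$ are at least $\|P\|^2/(2\mu)\ge\mu/8$. The Hessian of $\psi$ has norm $2\mu$, so
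$$y(x)^T\big(F(x)-F(z)\big)\ge\frac{\|P\|^2}{2\mu}-\frac{\|P\|^2}{4\mu}\ge\frac\mu{16}.$$
Dividing by $\|y(x)\|$ gives the result. □

**Theorem 6.1** *There exist $c,\varepsilon_0>0$, depending only on $\bar\beta$ and $\bar L$, with the following property. Let $m\ge2$, $L\in[0,\bar L]$ and $\varepsilon\in(0,\varepsilon_0]$.*

*(i) Some problem satisfying both (D) and (I) has $\operatorname{gap}(x^k)\ge\varepsilon$ for all $k\le c\,\varepsilon^{-1}(1+L/\varepsilon)^{1/2}$.*

*(ii) If $m\ge3$, some problem satisfying (D) has $\operatorname{gap}(x^k)\ge\varepsilon$ for all $k\le c\,\varepsilon^{-1}(1+L/\varepsilon)$.*

*These problems have $n=3$ and satisfy (H1)–(H3) with $M=3$, $\kappa=1/(3\sqrt m)$ and $R=R(m)$. The conclusions hold for every $\sigma\in(0,1)$ and every choice of $\beta_k\in(0,\bar\beta]$.*

*Proof* Put $\varepsilon_0:=\ell_0/400$, $\mu:=400\varepsilon$ and $\ell:=\min\{L/3,\ell_0\}$. Then $\ell\ge c'L$, where $c':=\min\{1/3,\ell_0/\bar L\}$.

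If $\ell\ge\mu$, then $1+L/\varepsilon\le2L/\varepsilon$. The two statements follow from Propositions 6.1 and 6.2.

If $\ell<\mu$, then $L/\varepsilon\le400/c'$, and a constant cone suffices. Take $\psi=0$, $\lambda_1=\mu$ and $x^0=0$. As long as $\|x^k\|\le12$, we have $P=(\mu,0,0)$, and Lemma 6.1(iii) applies. So $\|x^k\|\le1$ for $k\le1/(\bar\beta\mu)$. For these $k$, the point $z=x^k-(1,0,0)$ shows that $\operatorname{gap}(x^k)\ge\mu/2$. □

**Remark 6.1** *By Proposition 3.1(v), the upper bounds for $\|p^k\|$ pass to $\operatorname{gap}(x^k)$, and the lower bounds for $\operatorname{gap}(x^k)$ pass to $\|p^k\|$. Fix $m$, and let $M\ge3$, $\kappa\le1/(3\sqrt m)$ and $R\ge R(m)$. Then Theorems 4.1, 5.1 and 6.1 prove the table of Section 1 for both measures, uniformly in $L\in[0,\bar L]$ and small $\varepsilon$. The table is the same whether we count all iterates that miss the tolerance or stop at the first one that meets it.*

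## 7 Concluding Remarks

Under our hypotheses, the complexity of Algorithm A has the fixed order value $\varepsilon^{-1}$ as long as $L$ is at most of the order of the tolerance. For fixed $L>0$, the exponent rises to $3/2$ if there are two objectives or if the cone is a Lipschitz function of the image. It rises to $2$ for three or more objectives and a cone that is only Lipschitz in the decision. The two models of variable order, which have parallel asymptotic theories in [6], therefore differ in complexity exactly when $m\ge3$.

The lower bounds concern Algorithm A, and not every method for Problem (1). Under (H1) and (H2), the function $w^TF$ is convex and its minimizers solve (1), although they need not improve on $x^0$ in the given order. We have not determined the sharp exponents for $n\le2$, or the best dependence on $M$, $\kappa$ and $R$.
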